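\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist{nosep}
\newtcolorbox{summarybox}{colback=blue!5,colframe=blue!30}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\grid}{grid}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}

\title{A Short Proof of the Identifiability of Quantized Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent factors that have been mixed by an unknown diffeomorphism cannot, in general, be recovered without supervision. Barin-Pacela, Ahuja, Lacoste-Julien and Vincent showed that their \emph{quantized} values can be recovered when the discontinuities of the latent density form an axis-aligned grid with a backbone. In this work, we give a short, self-contained proof of their theorem at full strength. A finite partition into closed sets replaces their study of hypersurfaces and tangent spaces, and the symmetry of a difference quotient replaces their study of nested half-spaces. The argument uses only first derivatives, linear algebra and connectedness.
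\end{abstract}

\section{Introduction}

A central aim of representation learning is to describe observed data through the separate factors that produced it. Identifiability theory asks when the distribution of the data determines these factors. Under a general nonlinear mixing map, even the statistical independence of the factors is not enough \citep{hyvarinen1999,locatello2019}.

\citet{barin2024} obtained a positive result by asking only for the interval in which each factor falls. They assume that the latent density is discontinuous along a grid made of pieces of coordinate hyperplanes, called \emph{separators}. Their theorem says that any diffeomorphic encoder which makes the discontinuities axis-aligned again recovers the quantized factors, up to permutation and reversal of the axes.

The difficulty is that the encoder is only known to preserve the grid as a set of points. The individual separators, their axes and their order all have to be recovered from this. The original proof recovers the separators through seven lemmas, which involve the dimension of their intersections, an induced metric, and tangent spaces moving in an affine Grassmannian. It then recovers the order by locating the extreme half-spaces and following chains of inclusions, in two cases. We know of no other proof of the theorem (related work is discussed in Appendix~\ref{app:related}).

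We keep the overall plan of that proof and replace both of its long parts. This paper contributes:
\begin{itemize}
\item A direct recovery of the separators. We partition each separator into finitely many explicit closed sets, and connectedness leaves only one of them.
\item A recovery of the order in one line, without cases. The orientation of each threshold is the sign of a difference quotient, which is symmetric in its two arguments.
\end{itemize}
No result of \citet{barin2024} is assumed. The short steps that we take from their argument are proved again here.

\section{From continuous factors to quantized factors}

\subsection{Setup}

The true factors form a random vector $Z$ with values in $\mathcal{Z}\subset\R^d$ and probability density function (PDF) $p_Z$. We observe $X=f(Z)$ and compute the recovered factors $Z'=g(X)$. The mixing map $f:\mathcal{Z}\to\mathcal{X}\subset\R^D$ and the encoder $g:\mathcal{X}\to\mathcal{Z}'\subset\R^d$ are \emph{diffeomorphisms}, by which we mean $C^1$ bijections with $C^1$ inverses. This includes the $C^\infty$ maps of the original statement. We set
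\[
h=g\circ f,\qquad\text{so that}\qquad Z'=h(Z).
\]

Let $\cS\subset\mathcal{Z}$ be the support of $p_Z$, assumed open and connected. As in \citet{barin2024}, a support that is not open is replaced by its interior. The corresponding set for $Z'$ is $\cS'=h(\cS)$. Thus $h:\cS\to\cS'$ is a diffeomorphism between open connected subsets of $\R^d$. Its Jacobian $J_h$, with rows $\nabla h_1,\dots,\nabla h_d$, is continuous and everywhere invertible.

\subsection{Quantization}

For a finite set of thresholds $T\subset\R$ and a direction $s\in\{-1,+1\}$, the quantization of $t\in\R$ is
\[
Q^{s}(t;T)=\bigl|\{\tau\in T : s\,(t-\tau)\ge 0\}\bigr|.
\]
So $Q:=Q^{+1}$ counts the thresholds at or below $t$, and the reversed quantization $Q^{-1}$ counts those at or above $t$. We write $\sgn$ for the sign function, with $\sgn 0=0$.

\section{Overview of the main result}

\begin{summarybox}
\textbf{Assumptions}
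\begin{itemize}
\item The non-removable discontinuities of $p_Z$ form an axis-aligned grid with a backbone.
\item The encoder is chosen so that those of $p_{Z'}$ form an axis-aligned grid.
\end{itemize}
\medskip
\textbf{Conclusion}
\begin{itemize}
\item When each factor is quantized at its discontinuities, $Z$ and $Z'$ yield the same integers, up to permutation and reversal of the axes.
\end{itemize}
\end{summarybox}

The formal statement is Theorem~\ref{thm:main}. We reach it by showing that $h$ carries one grid onto the other (Theorem~\ref{thm:disc}), that it therefore respects the side of each threshold on which a point lies (Theorem~\ref{thm:grid}), and then counting thresholds (Corollary~\ref{cor:count}). Each definition is given just before it is needed.

\section{Main theorems}

\subsection{Preservation of non-removable discontinuities}

A distribution determines its PDF only up to a set of measure zero, so we consider the discontinuities that all versions of the PDF share.

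\begin{definition}
A point $z\in\cS$ is a \textbf{non-removable discontinuity} of $p_Z$ if no PDF of $Z$ is continuous at $z$. The same definition applies to $p_{Z'}$ on $\cS'$.
\end{definition}

\begin{theorem}\label{thm:disc}
\textbf{Discontinuity preservation theorem.}
The map $h$ sends the set of non-removable discontinuities of $p_Z$ onto that of $p_{Z'}$.
\end{theorem}

\begin{proof}
Suppose that some PDF $p'$ of $Z'$ is continuous at $h(z)$. By change of variables, $Z$ has a PDF equal to $(p'\circ h)\,|\det J_h|$ on $\cS$, and this PDF is continuous at $z$. The same argument for $h^{-1}$ gives the converse.
\end{proof}

\subsection{Grid recovery theorem and corollary}

\subsubsection{Definition of grids}

\begin{definition}
A \textbf{separator} of $\cS$ on axis $i$ is a nonempty connected set of the form
\[
\Gamma_\cS(i,a)=\{z\in\cS: z_i=a\}
\]
whose two \textbf{halves}, $\{z\in\cS:z_i>a\}$ and $\{z\in\cS:z_i<a\}$, are the two connected components of its complement in $\cS$.
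\end{definition}

A separator is a nonempty relatively open part of its hyperplane, and distinct parallel hyperplanes are disjoint. Hence:
\begin{enumerate}[label=(P\arabic*),leftmargin=3em]
\item A separator determines the pair $(i,a)$ and is contained in no other separator.
\item Two distinct separators that meet are on different axes.
\end{enumerate}

\begin{definition}
A \textbf{discrete coordination} is a tuple $\bA=(\bA_1,\dots,\bA_d)$ of finite subsets of $\R$ such that $\Gamma_\cS(i,a)$ is a separator for every $i$ and every $a\in\bA_i$. The union of these separators is the \textbf{axis-aligned grid}
\[
\grid_\cS(\bA)=\{z\in\cS : z_i\in\bA_i\text{ for some }i\}.
\]
\end{definition}

\begin{definition}
A \textbf{backbone} of a grid consists of separators $H_1^*,\dots,H_d^*$ of the grid with a common point, such that each $H_k^*$ is on axis $k$ and meets all separators of the grid on the other axes.
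\end{definition}

In particular, a grid with a backbone has at least one separator on each axis.

\subsubsection{Grid recovery theorem}

\begin{theorem}\label{thm:grid}
\textbf{Grid recovery theorem.}
Let $h:\cS\to\cS'$ be a diffeomorphism between open connected subsets of $\R^d$. Let $G=\grid_\cS(\bA)$ and $G'=\grid_{\cS'}(\bB)$ be axis-aligned grids such that $G$ has a backbone and $h(G)=G'$. Then there are a permutation $\sigma$ of $\{1,\dots,d\}$, signs $s_i\in\{-1,+1\}$ and bijections $\beta_i:\bA_i\to\bB_{\sigma(i)}$ such that
\begin{equation}\label{eq:sign}
\sgn\bigl(h_{\sigma(i)}(z)-\beta_i(a)\bigr)=s_i\,\sgn(z_i-a)
\qquad\text{for all } i,\ a\in\bA_i,\ z\in\cS.
\end{equation}
\end{theorem}

\paragraph{Principle of the proof}
Step 1 shows that, at each of its points, the image of a separator is tangent to exactly one separator of $G'$. Tangency to two would make the Jacobian singular, and tangency to none would let us walk off the grid. Step 2 reads the permutation from the backbone. Step 3 compares the thresholds on an axis two at a time.

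\begin{proof}
\textbf{Step 1 -- Recovery of the separators.}
Fix a separator $H=\Gamma_\cS(i,a)$ of $G$, and let $V=\{v\in\R^d:v_i=0\}$ be the space of directions along $H$. For each $j$ and each $b\in\bB_j$, put
\[
F_{j,b}=\{z\in H : h_j(z)=b\ \text{ and }\ \nabla h_j(z)\perp V\}.
\]
These finitely many sets are \emph{closed} in $H$, since $h$ is $C^1$. They are \emph{disjoint}: two rows of the invertible matrix $J_h(z)$ cannot both lie on the line $V^\perp$, so a point $z\in F_{j,b}$ determines $j$, and then $b=h_j(z)$.

They also \emph{cover} $H$. Suppose that $z\in H$ lies in none of them. Then, for each $j$ with $h_j(z)\in\bB_j$, the equation $\nabla h_j(z)\cdot v=0$ defines a proper subspace of $V$. A real vector space is not a finite union of proper subspaces, so we can choose $v\in V$ outside all of these. For small $t>0$ we have $z+tv\in H$, because $\cS$ is open. Yet $h_j(z+tv)\notin\bB_j$ for every $j$: a coordinate that starts in the finite set $\bB_j$ leaves it because its derivative at $t=0$ is nonzero, and any other coordinate stays outside by continuity. This contradicts $h(H)\subset G'$.

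Since $H$ is connected, it equals one of the sets $F_{j,b}$. Thus $h(H)$ is contained in the separator $H'=\Gamma_{\cS'}(j,b)$. We have not used the backbone, so the same argument applies to $h^{-1}$ and gives $H\subset h^{-1}(H')\subset\widetilde H$ for some separator $\widetilde H$ of $G$. By (P1), $\widetilde H=H$, and therefore $h(H)=H'$. Symmetrically, $h^{-1}$ maps each separator of $G'$ onto one of $G$. Hence $h$ induces a bijection between the separators of the two grids.

\medskip\noindent
\textbf{Step 2 -- Recovery of the axes.}
The backbone separators $H_1^*,\dots,H_d^*$ are distinct and meet pairwise, and so do their images. By (P2), these images are on distinct axes $\sigma(1),\dots,\sigma(d)$, which defines a permutation $\sigma$. Any separator $H$ of $G$ on axis $i$ meets, and differs from, $H_k^*$ for every $k\ne i$. By (P2) again, $h(H)$ is not on axis $\sigma(k)$ for any $k\neq i$, so it is on axis $\sigma(i)$. The bijection of Step 1 therefore splits into bijections $\beta_i:\bA_i\to\bB_{\sigma(i)}$ with
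\[
h\bigl(\Gamma_\cS(i,a)\bigr)=\Gamma_{\cS'}\bigl(\sigma(i),\beta_i(a)\bigr).
\]

\medskip\noindent
\textbf{Step 3 -- Recovery of the order.}
Fix $i$, and let $a\in\bA_i$. The map $h$ is a homeomorphism from the complement of $\Gamma_\cS(i,a)$ onto the complement of its image, so it matches their connected components, which are the halves. Hence there is a sign $\varepsilon_a\in\{-1,+1\}$ such that
\[
\sgn\bigl(h_{\sigma(i)}(z)-\beta_i(a)\bigr)=\varepsilon_a\,\sgn(z_i-a)\qquad\text{for all } z\in\cS.
\]
For any other threshold $c\in\bA_i$, evaluating this at a point of $\Gamma_\cS(i,c)$ gives
\begin{equation}\label{eq:slope}
\varepsilon_a=\sgn\frac{\beta_i(c)-\beta_i(a)}{c-a}.
\end{equation}
The right-hand side is symmetric in $a$ and $c$, so $\varepsilon_a=\varepsilon_c$. Taking $s_i$ to be the common value of the $\varepsilon_a$ proves \eqref{eq:sign}.
\end{proof}

By \eqref{eq:slope}, $\beta_i$ sends the $k$-th smallest element of $\bA_i$ to the $k$-th smallest element of $\bB_{\sigma(i)}$ if $s_i=+1$, and to the $k$-th largest if $s_i=-1$. Identity \eqref{eq:sign} thus contains all six equivalences of the grid structure theorem of \citet{barin2024}.

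\begin{corollary}\label{cor:count}
\textbf{Agreement of the quantizations.}
In the setting of Theorem~\ref{thm:grid}, for every $i$ and every $z\in\cS$,
\[
Q^{s_i}\bigl(h_{\sigma(i)}(z);\bB_{\sigma(i)}\bigr)=Q(z_i;\bA_i).
\]
\end{corollary}

\begin{proof}
By \eqref{eq:sign}, $s_i\bigl(h_{\sigma(i)}(z)-\beta_i(a)\bigr)\ge0$ if and only if $z_i-a\ge0$. So the bijection $\beta_i$ matches the thresholds counted on the right with those counted on the left.
\end{proof}

\subsection{Identifiability of the quantized factors}

\begin{theorem}\label{thm:main}
\textbf{Quantized factor identifiability theorem} \textup{\citep{barin2024}}\textbf{.}
Let $Z$ be a random vector in $\mathcal{Z}\subset\R^d$ whose PDF $p_Z$ has open connected support $\cS$, and let $X=f(Z)$ for a diffeomorphism $f:\mathcal{Z}\to\mathcal{X}\subset\R^D$. Suppose that the non-removable discontinuities of $p_Z$ form an axis-aligned grid with a backbone, with discrete coordination $\bA$. Then:
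\begin{enumerate}[label=\textup{(\alph*)}]
\item For some diffeomorphism $g:\mathcal{X}\to\mathcal{Z}'\subset\R^d$, the non-removable discontinuities of the PDF of $Z'=g(X)$ form an axis-aligned grid.
\item For every such $g$, with $\bB$ the discrete coordination of that grid, there are a permutation $\sigma$ and signs $s\in\{-1,+1\}^d$ such that
\[
Q^{s_i}\bigl(Z'_{\sigma(i)};\bB_{\sigma(i)}\bigr)=Q(Z_i;\bA_i)\qquad\text{for } i=1,\dots,d.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), take $g=f^{-1}$. For (b), Theorem~\ref{thm:disc} shows that $h=g\circ f$ maps $\grid_\cS(\bA)$ onto $\grid_{\cS'}(\bB)$. Now apply Corollary~\ref{cor:count} at $z=Z$.\footnote{When $\cS$ is the interior of a support that is not open, this gives the identity whenever $Z\in\cS$. It extends to each boundary point $z\in\mathcal{Z}$ of $\cS$ with $z_i\notin\bA_i$ and $h_{\sigma(i)}(z)\notin\bB_{\sigma(i)}$, since both sides are constant near such a point. The remaining boundary points have probability zero, because $Z$ and $Z'$ have densities.}
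\end{proof}

\section{Conclusion and future work}

We have derived quantized factor identifiability from a single sign identity, by an elementary argument in which each assumption has a visible role. The continuous, invertible Jacobian transports the discontinuities and makes the sets $F_{j,b}$ closed and disjoint. Connectedness selects one of these sets and matches the halves. The backbone serves only to group the separators by axis, and only its pairwise intersections are used, not its common point.

The limitation of the theorem remains: it concerns exact discontinuities of an exactly known density. A stable version, for grids that are only approximately aligned with the axes, would be closer to the finite-sample setting. One possible route is to make Step 1 quantitative under bounds on the Jacobian and its inverse.

\begin{thebibliography}{9}

\bibitem[Barin-Pacela et~al.(2024)]{barin2024}
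Vit\'oria Barin-Pacela, Kartik Ahuja, Simon Lacoste-Julien, and Pascal Vincent.
\newblock On the identifiability of quantized factors.
\newblock In \emph{Third Conference on Causal Learning and Reasoning}, PMLR 236:384--422, 2024. arXiv:2306.16334.

\bibitem[Barin-Pacela et~al.(2025)]{barin2025}
Vit\'oria Barin-Pacela, Kartik Ahuja, Simon Lacoste-Julien, and Pascal Vincent.
\newblock Operationalizing quantized disentanglement.
\newblock \emph{arXiv preprint arXiv:2511.20927}, 2025.

\bibitem[Hyv\"arinen and Pajunen(1999)]{hyvarinen1999}
Aapo Hyv\"arinen and Petteri Pajunen.
\newblock Nonlinear independent component analysis: Existence and uniqueness results.
\newblock \emph{Neural Networks}, 12(3):429--439, 1999.

\bibitem[Joyce(2009)]{joyce2009}
Dominic Joyce.
\newblock On manifolds with corners.
\newblock \emph{arXiv preprint arXiv:0910.3518}, 2009.

\bibitem[Locatello et~al.(2019)]{locatello2019}
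Francesco Locatello, Stefan Bauer, Mario Lucic, Gunnar R\"atsch, Sylvain Gelly, Bernhard Sch\"olkopf, and Olivier Bachem.
\newblock Challenging common assumptions in the unsupervised learning of disentangled representations.
\newblock In \emph{International Conference on Machine Learning}, 2019.

\bibitem[Manring and Huang(2026)]{manring2026}
Isaac Manring and Kejun Huang.
\newblock Kinks vs.\ smoothness: Identifiability of real analytic nICA for Laplace-like sources.
\newblock \emph{arXiv preprint arXiv:2609.21926}, 2026.

\end{thebibliography}

\appendix

\section{Related work}\label{app:related}

The closest literature falls into two groups: i) work on quantized identifiability itself; ii) work in other settings where a diffeomorphism must permute coordinate hyperplanes.

\medskip\noindent
\textbf{Identifiability of quantized factors:}
The definitions and the results proved here are due to \citet{barin2024}; Theorem~\ref{thm:grid} restates their grid theorem as a sign identity. Several parts of the argument are also theirs: the division into separators, axes and order, the change of variables in Theorem~\ref{thm:disc}, the use of $h^{-1}$ at the end of Step 1, the backbone argument of Step 2, the preservation of halves, and the count in Corollary~\ref{cor:count}. So is the intuition that a smooth hypersurface cannot turn a corner of the grid. What differs is the proof of that intuition and the recovery of the order. They approach each crossing of the grid through points that lie on a single separator, and then follow the tangent space along paths. The sets $F_{j,b}$ treat crossings like all other points, so no such approximation is needed. Equation \eqref{eq:slope} takes the place of their chains of halves. In a follow-up, \citet{barin2025} summarize the theorems and develop a training criterion from them.

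\medskip\noindent
\textbf{Diffeomorphisms that permute hyperplanes:}
\citet{manring2026} match the hyperplanes along which a density has kinks, for independent, identically distributed factors and a real analytic mixing map. The observation behind our disjointness claim, that two rows of the Jacobian cannot both be normal to the same hyperplane, appears in their proof. They propagate the equation $h_j=b$ along a hyperplane by the identity theorem for analytic functions, and they obtain the order by following a coordinate line across all the thresholds. Neither tool is available here, since $h$ need not be analytic and $\cS$ need not be a product. Step 1 is also analogous to the standard fact that a diffeomorphism of manifolds with corners permutes the local boundary faces; see \citet{joyce2009} for background. Our proof relies on no result from these works.

\end{document}
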